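\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{fullpage}
\usepackage{float}
\usepackage{booktabs}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\Bp}{B_{\parallel}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\providecommand{\coloneqq}{\mathrel{\mathop:}=}

\title{The Worst Step of the Method of Ellipcenters:\\
  A Closed Form up to a Critical Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent A step of the Method of Ellipcenters with plane search
minimizes the objective over the affine set spanned by the gradients at
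two points of a level set.
For $L$-smooth, $\mu$-strongly convex functions with $\kappa=L/\mu>1$,
Bello-Cruz estimated numerically the worst-case factor $B(\kappa)$ by
which one step contracts the optimality gap.
He asked for a closed form, for a proof that
$\rho^4<B(\kappa)<\rho^2$ with $\rho=(\kappa-1)/(\kappa+1)$, and for an
explanation of an observed change of regime.
We prove that there is $\kappa_c\in[10,12)$ such that
\[
  B(\kappa)=1-\frac{1}{4\kappa^2}\Bigl(\sqrt\kappa-1
  +\sqrt{(\sqrt\kappa-1)^2+4\kappa^{3/2}}\Bigr)^2
\]
if and only if $\kappa\leq\kappa_c$.
At $\kappa_c$ the angle between the two gradients of a worst step jumps.
The inequalities $\rho^4<B(\kappa)<\rho^2$ hold for all $\kappa>1$.
The expansion of $B$ at infinity contains a term of order
$\kappa^{-4/3}$, so no formula in arithmetic operations and square
roots represents $B$ for all large $\kappa$.
We also bound the factor of a step in terms of the angle.
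This bound is exact for parallel gradients, where it is below
$1-1/\sqrt\kappa$, and the decrease it guarantees is asymptotically
exact as $\kappa\to\infty$ at every obtuse angle.
The lower bounds concern a single step and use at most three variables.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Method of Ellipcenters (ME) originates in~\cite{ME2025}, where it is
stated for strongly convex quadratics.
If $v=\nabla f(x)\neq0$, the ray from $x$ in the direction $-v$ meets
the level set of $x$ once more, at the companion point $y=x-tv$.
The vectors $v$ and $w=\nabla f(y)$ determine a planar section of the
level set, and the method moves to the center of this ellipse.
On quadratics with condition number $\kappa$, a step multiplies the
optimality gap by at most $\rho^4$, where
$\rho\coloneqq(\kappa-1)/(\kappa+1)$, and even by at most the two-step
Chebyshev factor~\cite{BGO2026}.

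There are two extensions to $L$-smooth, $\mu$-strongly convex
functions.
The one in~\cite{BCFG2026} keeps the centers of ellipses.
The one of Bello-Cruz~\cite{BC2026}, which we call ME from now on, is
the plane search
\begin{align}\label{eq:step}
  x^+\coloneqq\operatorname*{arg\,min}_{z\in\Pi}f(z),
  \qquad
  \Pi\coloneqq x+\operatorname{span}\{v,w\}.
\end{align}
We call $(f(x^+)-f^*)/(f(x)-f^*)$ the \emph{factor} of the step, where
$f^*=\min f$.
With $\kappa=L/\mu$ and $\theta$ the angle between $v$ and $w$,
\cite[Theorem~4.2]{BC2026} bounds the factor by
\begin{align}\label{eq:BC}
  \rho^2-\frac{\sin^2\theta}{4\kappa^2}.
\end{align}
Here $\rho^2$ is the worst-case factor of one steepest descent step
with exact line search~\cite{deKlerk2017}.
Let $B(\kappa)$ be the supremum of the factor over all dimensions,
functions, and non-stationary points.
A semidefinite relaxation, solved numerically for nine values of
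$\kappa$ in~\cite[Section~4.3]{BC2026}, suggests that
$\rho^4<B(\kappa)<\rho^2$.
Its solutions have parallel gradients for the tested $\kappa\leq10$ and
independent gradients for the tested $\kappa\geq20$.
That paper leaves open a closed form for $B$, a proof of the two
inequalities, and the reason for the change of regime.

We address these three questions and measure how far~\eqref{eq:BC} can
be improved.
Set
\begin{align}\label{eq:Bpar}
  \Bp(\kappa)\coloneqq1-\frac{1}{4\kappa^2}\Bigl(\sqrt\kappa-1
  +\sqrt{(\sqrt\kappa-1)^2+4\kappa^{3/2}}\Bigr)^2.
\end{align}
For $\kappa>1$ we prove the following.
\begin{enumerate}
  \item The factor of a step is at most an explicit algebraic quantity
    $\Gamma(\kappa,\theta)$, which decreases in $\theta$ from
    $\Gamma(\kappa,0)=\rho^2$ to
    $\Gamma(\kappa,\pi)=\Bp(\kappa)<1-1/\sqrt\kappa$.
    The bound is attained at $\theta=\pi$ for every $\kappa$.
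    At every fixed $\theta\in(\pi/2,\pi]$, the guaranteed decrease
    $1-\Gamma$ is exact up to a relative error $O(\kappa^{-1/2})$
    (Theorem~\ref{thm:angle}).
    Thus parallel gradients, for which~\eqref{eq:BC} is weakest,
    give a step with an accelerated factor.
  \item There is $\kappa_c\in[10,12)$ such that
    $B(\kappa)=\Bp(\kappa)$ exactly when $\kappa\leq\kappa_c$.
    For $\kappa<\kappa_c$ every worst step has $w=-v$ and
    $t=2/\sqrt{\mu L}$.
    For $\kappa_c<\kappa\leq12$ the angles of the worst steps are
    bounded away from $\pi$ (Theorem~\ref{thm:closed}).
  \item $\rho^4<B(\kappa)<\rho^2$ for every $\kappa>1$
    (Theorem~\ref{thm:between}).
    The supremum is attained in dimension at most three, and the
    relaxation of~\cite{BC2026} is exact (Corollary~\ref{cor:B}).
  \item As $\kappa\to\infty$,
    \begin{align}\label{eq:expansion}
      B(\kappa)=1-\frac{3+2\sqrt2}{\kappa}
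      -\frac{3(2+\sqrt2)}{(2\kappa)^{4/3}}+O(\kappa^{-5/3})
    \end{align}
    (Theorem~\ref{thm:asymptotic}).
    Hence no expression in square roots, such as~\eqref{eq:Bpar}, can
    describe the second regime (Corollary~\ref{cor:noroots}).
\end{enumerate}
For $\kappa>\kappa_c$ we characterize $B(\kappa)$ by an extremal problem
over three real parameters, but we do not solve that problem in closed
form.

\paragraph{Relation to earlier work.}
The setting is that of performance
estimation~\cite{Drori2014,Taylor2017}.
Our upper bounds use the three interpolation inequalities with which de
Klerk, Glineur, and Taylor~\cite{deKlerk2017} treat the exact line
search, now written for both $x$ and $y$.
Explicit interpolating functions appear
in~\cite{Taylor2017,Drori2022}.
Drori and Taylor~\cite{Drori2020} showed that a search over the span of
past gradients can be replaced by orthogonality relations without
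changing the worst case in large dimension.
Worst cases conditional on the gradients already seen are the subject
of Grimmer, Shu, and Wang~\cite{Grimmer2024} for smooth convex
functions, and Theorem~\ref{thm:reduction} is a statement of this kind.
Lower bounds along whole trajectories, for subspaces built from past
gradients and steps, are given in~\cite{Kuruzov2026}.
The difficulty particular to ME is the condition that $x-y$ be parallel
to $v$.
It makes the worst-case problem nonconvex, and two separate maximizers
compete in it.

Section~\ref{sec:prelim} recalls interpolation.
Section~\ref{sec:reduction} reduces a step to a problem in the plane.
Section~\ref{sec:angle} treats the dependence on the angle, and
Section~\ref{sec:B} the function $B$.
Section~\ref{sec:numerical} compares the formulas with the values
reported in~\cite{BC2026}, and Section~\ref{sec:conclusion} states what
remains open.

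\section{Preliminaries}\label{sec:prelim}

Let $\mathcal{F}_{\mu,L}(\R^n)$ be the class of $\mu$-strongly convex
functions on $\R^n$ with $L$-Lipschitz gradient, and let $x^*$ be the
minimizer of such a function.
Dividing $f$ by $\mu$ multiplies $t$ by $\mu$ and changes neither
$x^+$, nor $\theta$, nor the factor.
We therefore assume $\mu=1$ and $L=\kappa>1$, and we write
\[
  c\coloneqq\kappa-1,\qquad r\coloneqq\sqrt\kappa .
\]

\begin{proposition}[Interpolation inequality
  {\cite[Theorem~4]{Taylor2017}}]\label{prop:interp}
Let $f\in\mathcal{F}_{1,\kappa}(\R^n)$ have values $f_i,f_j$ and
gradients $g_i,g_j$ at the points $x_i,x_j$.
Then
\begin{align}\label{eq:interp}
  2c\bigl(f_i-f_j-\ip{g_j}{x_i-x_j}\bigr)
  \geq\kappa\nm{x_i-x_j}^2-2\ip{g_i-g_j}{x_i-x_j}+\nm{g_i-g_j}^2 .
\end{align}
\end{proposition}

The converse is also in~\cite{Taylor2017}.
We need it in an explicit form, close to~\cite[Theorem~1]{Drori2022},
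which also bounds $f^*$ from above.
Given $(x_j,g_j,f_j)$, put
\begin{align}\label{eq:pql}
  p_j\coloneqq x_j-\frac{g_j}{\kappa},\qquad
  q_j\coloneqq x_j-g_j,\qquad
  \ell_j(p)\coloneqq f_j-\frac12\nm{g_j}^2
  +\frac{\kappa}{2c}\nm{p-q_j}^2 .
\end{align}
Expanding the squares shows that the left side of~\eqref{eq:interp}
minus the right side equals $2c(\ell_i(p_i)-\ell_j(p_i))$.

\begin{proposition}[Extension]\label{prop:extension}
Let finitely many $(x_j,g_j,f_j)$ satisfy~\eqref{eq:interp} for all
ordered pairs, and let $F\coloneqq\max_j\ell_j$.
Then
\[
  f(x)\coloneqq\min_p\Bigl\{F(p)+\frac\kappa2\nm{x-p}^2\Bigr\}
\]
belongs to $\mathcal{F}_{1,\kappa}(\R^n)$ and satisfies $f\leq F$,
$f(x_j)=f_j$, and $\nabla f(x_j)=g_j$.
\end{proposition}

\begin{proof}
The function $F$ is $(\kappa/c)$-strongly convex.
The conjugate of $f$ is the conjugate of $F$ plus
$\nm{\cdot}^2/(2\kappa)$.
It is thus $(1/\kappa)$-strongly convex, and its gradient has Lipschitz
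constant $c/\kappa+1/\kappa=1$.
Hence $f\in\mathcal{F}_{1,\kappa}(\R^n)$.
Taking $p=x$ gives $f\leq F$.
By hypothesis $F(p_j)=\ell_j(p_j)$, so
$\kappa(x_j-p_j)=g_j=\nabla\ell_j(p_j)\in\partial F(p_j)$.
The minimum that defines $f(x_j)$ is therefore attained at $p_j$, which
gives $\nabla f(x_j)=g_j$ and
$f(x_j)=\ell_j(p_j)+\nm{g_j}^2/(2\kappa)=f_j$.
\end{proof}

\section{Reduction to a planar problem}\label{sec:reduction}

\subsection{The companion data}

The \emph{data} of a step are $(x,t,v,w)$, with $t>0$ and $v\neq0$.
We write
\[
  (x_1,g_1)\coloneqq(x,v),\qquad (x_2,g_2)\coloneqq(x-tv,w),\qquad
  T\coloneqq\kappa t,\qquad \chi\coloneqq\cos(\theta/2).
\]
Since $f(x_1)=f(x_2)$, inequality~\eqref{eq:interp} for the pairs
$(1,2)$ and $(2,1)$ reads
\begin{align}
  \nm{v-w}^2+2T\ip{v}{w}+t(T-2)\nm{v}^2&\leq0,\label{eq:adm1}\\
  \nm{v-w}^2+2t\ip{v}{w}+T(t-2)\nm{v}^2&\leq0.\label{eq:adm2}
\end{align}
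Data satisfying these two inequalities are called \emph{admissible}.
Isometries and the scalings $f\mapsto\gamma^2f(\cdot/\gamma)$ preserve
the class, the step length $t$, and the factor.
They bring the data to the normal form
\[
  x=0,\qquad v=(1,0),\qquad w=(-\alpha,\omega),\qquad\omega\geq0 .
\]
With $s\coloneqq rt$, the data are then described by the \emph{triple}
$(s,\alpha,\omega)$, and admissibility becomes
\begin{align}\label{eq:adm}
  (1+\alpha)^2+\omega^2+s^2
  \leq2s\min\Bigl\{r\alpha+\frac1r,\ r+\frac\alpha r\Bigr\}.
\end{align}

\begin{lemma}[Admissible data]\label{lem:adm}
Admissible data satisfy $1/r\leq\alpha\leq r$, $T\geq2$, and
$\cos\theta\leq-1/T$.
The admissible triples form a compact set, and a triple that is
admissible for $\kappa$ is admissible for every $\kappa'>\kappa$.
\end{lemma}

\begin{proof}
The left side of~\eqref{eq:adm} is at least $2s(1+\alpha)$.
So $1+\alpha$ is at most each entry of the minimum, which means
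$1/r\leq\alpha\leq r$.
Then~\eqref{eq:adm} bounds $\omega$ and $s$ and keeps $s$ away from
zero, which gives compactness.
For such $\alpha$, both $r'\alpha+1/r'$ and $r'+\alpha/r'$ increase in
$r'\geq r$, so~\eqref{eq:adm} persists when $\kappa$ grows.
Inequality~\eqref{eq:adm1} can be written as
$\nm{w+(T-1)v}^2\leq ct(T-2)\nm{v}^2$, so $T\geq2$.
Since $\ip{v}{w}<0$, it now gives
$-2T\ip{v}{w}\geq\nm{v-w}^2\geq2\nm{v}\nm{w}$.
\end{proof}

\subsection{The worst case for given data}

For $i=1,2$, with $p_i$ and $q_i$ as in~\eqref{eq:pql}, let
\begin{align*}
  A_i(z)&\coloneqq\kappa\nm{x_i-z}^2-2\ip{g_i}{x_i-z}+\nm{g_i}^2
  =\kappa\nm{z-p_i}^2+\frac c\kappa\nm{g_i}^2,\\
  C_i(\zeta)&\coloneqq2\kappa\ip{g_i}{x_i-\zeta}
  -\kappa\nm{x_i-\zeta}^2-\nm{g_i}^2
  =c\nm{g_i}^2-\kappa\nm{\zeta-q_i}^2 .
\end{align*}
We write a candidate factor as $1-u^2/\kappa$ with $u\in(1,r]$, and we
put
\[
  a\coloneqq\kappa-u,\qquad b\coloneqq u(u-1),
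\]
so that $a\geq b>0$.
Define
\begin{align}\label{eq:Psi}
  J(z,\zeta)\coloneqq a\max_iA_i(z)-b\min_iC_i(\zeta)
  +\kappa u\nm{z-\zeta}^2,
  \qquad
  \Psi(u)\coloneqq\min_{z,\zeta}J(z,\zeta).
\end{align}
The function $J$ is strongly convex, and projecting $z$ and $\zeta$
onto $\Pi$ does not increase it.
The minimum is therefore attained in $\Pi\times\Pi$, and its sign
depends only on $\kappa$, $u$, and the triple.
In normal form $\Psi$ is continuous in $(\kappa,u,s,\alpha,\omega)$,
because $J$ is jointly continuous and its strong convexity is locally
uniform in these parameters.

\begin{theorem}[Exact reduction]\label{thm:reduction}
Let admissible data and $u\in(1,r]$ be given.
\begin{enumerate}
  \item\label{item:upper}
    Suppose that $\Psi(u)\geq0$.
    If $f\in\mathcal{F}_{1,\kappa}(\R^n)$ produces these data and
    $\nabla f(z)$ is orthogonal to $v$, $w$, and $z-x$, as it is for
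    $z=x^+$, then
    \[
      f(z)-f^*\leq\bigl(1-u^2/\kappa\bigr)\bigl(f(x)-f^*\bigr).
    \]
    The inequality is strict if $\Psi(u)>0$.
  \item\label{item:lower}
    Suppose that $\Psi(u)\leq0$.
    Then some function of class $\mathcal{F}_{1,\kappa}$ in
    $1+\dim\Pi$ variables has an ME step with these data and with
    factor at least $1-u^2/\kappa$.
    The factor is strictly larger if $\Psi(u)<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For item~\ref{item:upper}, let $g\coloneqq\nabla f(z)$,
$D\coloneqq2c(f(x)-f(z))$, and $E\coloneqq2c(f(x)-f^*)$.
Write $x^*=\zeta+h$, where $\zeta$ is the projection of $x^*$ onto the
affine hull of $\Pi\cup\{z\}$.
Inequality~\eqref{eq:interp} for the pairs $(x_i,z)$, $(x^*,x_i)$, and
$(x^*,z)$ gives
\begin{align}
  D&\geq\max_iA_i(z)+\nm{g}^2,\label{eq:I1}\\
  -E&\geq-\min_iC_i(\zeta)+\kappa\nm{h}^2,\label{eq:I2}\\
  D-E&\geq2\kappa\ip{g}{h}+\kappa\nm{z-\zeta}^2+\kappa\nm{h}^2
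  +\nm{g}^2.\label{eq:I3}
\end{align}
Add them with the weights $a$, $b$, and $u$.
Since $a+u=\kappa$ and $b+u=u^2$, the result is
\begin{align}\label{eq:sum}
  \kappa D-u^2E\geq J(z,\zeta)+\kappa\nm{g+uh}^2\geq\Psi(u).
\end{align}
As $(f(z)-f^*)/(f(x)-f^*)=1-D/E$, item~\ref{item:upper} follows.

For item~\ref{item:lower}, let $(z,\zeta)\in\Pi\times\Pi$ minimize $J$.
Put $A\coloneqq\max_iA_i(z)$ and $C\coloneqq\min_iC_i(\zeta)$.
From $\Psi(u)\leq0$ and $a\geq b$ we get $C\geq A>0$.
Add one dimension to $\Pi$, choose $h$ orthogonal to $\Pi$ with
\[
  2\kappa u\nm{h}^2=C-A+\kappa\nm{z-\zeta}^2,
\]
and define $g\coloneqq-uh$, $D\coloneqq A+\nm{g}^2$, and
$E\coloneqq C-\kappa\nm{h}^2$.
Then~\eqref{eq:I1}--\eqref{eq:I3} are equalities.
Hence $\kappa D-u^2E=\Psi(u)\leq0$, and $E\geq D>0$.

We apply Proposition~\ref{prop:extension} to $(x_1,g_1,0)$,
$(x_2,g_2,0)$, and $(x_3,g_3,f_3)\coloneqq(z,g,-D/(2c))$.
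The pairs $(1,2)$ and $(2,1)$ satisfy~\eqref{eq:interp} by
admissibility, and the pairs $(1,3)$ and $(2,3)$ by~\eqref{eq:I1}.
The pairs $(3,1)$ and $(3,2)$ require that $p_3$ belong to
\[
  Q\coloneqq\{p:\ell_3(p)\geq\ell_1(p),\ \ell_3(p)\geq\ell_2(p)\}.
\]
This set is convex, because the functions $\ell_3-\ell_i$ are affine.
If $A_i(z)=A$, then~\eqref{eq:interp} is an equality for the pair
$(i,3)$, so $\ell_3(p_i)=\ell_i(p_i)=F(p_i)$ and $p_i\in Q$.
The equalities~\eqref{eq:I2} and~\eqref{eq:I3} say that
\begin{align}\label{eq:atstar}
  \max_{i=1,2}\ell_i(\zeta+h)=-\frac{E}{2c}=\ell_3(\zeta+h),
\end{align}
so $\zeta+h\in Q$.
The optimality of $z$ in~\eqref{eq:Psi} gives
$a(z-\hat p)+u(z-\zeta)=0$ for a convex combination $\hat p$ of the
points $p_i$ with $A_i(z)=A$.
Therefore
\[
  p_3=z+\frac u\kappa h
  =\frac a\kappa\,\hat p+\frac u\kappa(\zeta+h)\in Q .
\]

Let $f$ be the function given by Proposition~\ref{prop:extension}.
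Since $f(x_2)=f(x)$, the point $x_2$ is the companion of $x$.
Since $z\in\Pi$ and $g$ is orthogonal to $\Pi$, we have $x^+=z$.
By~\eqref{eq:atstar}, $f^*\leq-E/(2c)$.
The factor is thus at least
$1-D/E=1-u^2/\kappa-\Psi(u)/(\kappa E)$.
\end{proof}

All our examples come from item~\ref{item:lower}, so each is the Moreau
envelope of a maximum of three quadratics.

\subsection{Two estimates}

\begin{lemma}[Lower estimate]\label{lem:below}
Let $S\coloneqq a+b$ and $R\coloneqq a+\kappa b$.
For $\lambda\in[0,1]$ and $\bar g\coloneqq(1-\lambda)v+\lambda w$,
\begin{align}\label{eq:below}
\begin{split}
  \frac{\kappa S}{c}\Psi(u)\geq{}&
  (a^2-\kappa b^2)\bigl((1-\lambda)\nm{v}^2+\lambda\nm{w}^2\bigr)
  -a^2(u-1)^2\nm{\bar g}^2\\
  &+\frac{\lambda(1-\lambda)}{c}\nm{STv-R(v-w)}^2 .
\end{split}
\end{align}
\end{lemma}

\begin{proof}
A bar denotes the average over $i=1,2$ with weights $1-\lambda$ and
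$\lambda$.
Put $d\coloneqq tv$, $e\coloneqq v-w$, and
$\vartheta\coloneqq\lambda(1-\lambda)$.
Since $A_i$ and $C_i$ are quadratic in $(x_i,g_i)$,
\begin{align*}
  \max_iA_i(z)&\geq\bar A(z)=\kappa\nm{z-\bar p}^2
  +\frac c\kappa\nm{\bar g}^2
  +\vartheta\bigl(\kappa\nm{d}^2-2\ip{d}{e}+\nm{e}^2\bigr),\\
  -\min_iC_i(\zeta)&\geq-\bar C(\zeta)=\kappa\nm{\zeta-\bar q}^2
  -c\nm{\bar g}^2
  +\vartheta\bigl(\kappa\nm{d}^2-2\kappa\ip{d}{e}+\nm{e}^2\bigr).
\end{align*}
We have $\bar p-\bar q=(c/\kappa)\bar g$ and
$1/a+1/u+1/b=c/(a(u-1))$.
The Cauchy--Schwarz inequality therefore yields
\[
  \kappa\bigl(a\nm{z-\bar p}^2+u\nm{z-\zeta}^2
  +b\nm{\zeta-\bar q}^2\bigr)\geq\frac c\kappa a(u-1)\nm{\bar g}^2 .
\]
Consequently
\[
  \Psi(u)\geq\frac c\kappa(au-\kappa b)\nm{\bar g}^2
  +\vartheta\bigl(\kappa S\nm{d}^2-2R\ip{d}{e}+S\nm{e}^2\bigr).
\]
Multiply by $\kappa S/c$ and complete the square in $d$.
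Inequality~\eqref{eq:below} then follows from the identities
\begin{gather*}
  \kappa S^2-R^2=c(a^2-\kappa b^2),\qquad
  \vartheta\nm{e}^2=(1-\lambda)\nm{v}^2+\lambda\nm{w}^2-\nm{\bar g}^2,\\
  S(au-\kappa b)-(a^2-\kappa b^2)=-a^2(u-1)^2.\qedhere
\end{gather*}
\end{proof}

\begin{lemma}[Upper estimate]\label{lem:above}
Let $\nm{v}=\nm{w}=1$ and $2<T<\kappa$.
\begin{enumerate}
  \item\label{item:general}
    The data are admissible if~\eqref{eq:adm1} holds, that is, if
    $4(T-1)\chi^2\leq(2-t)(T-2)$.
    With
    \[
      K\coloneqq t^2+4(1-t)(1-\chi^2),\qquad
      A_0\coloneqq\frac c\kappa+\frac{\kappa t^2}{4}
      -(1-\chi^2)\frac{T-1}{\kappa},
    \]
    we have
    \begin{align}\label{eq:above}
      \Psi(u)\leq aA_0-b\Bigl(c-\frac{\kappa K}{4}\Bigr)
      +\frac{c^2}{\kappa}\chi^2\Bigl(u-1+\frac{t^2\chi^2}{K}\Bigr).
    \end{align}
  \item\label{item:tight}
    If $\chi^2=(2-t)(T-2)/(4(T-1))$ and $m\coloneqq t(T-2)/4$, then
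    \begin{align}\label{eq:G}
      \frac{\Psi(u)}{c}\leq G\coloneqq
      \Bigl(1-\frac u\kappa\Bigr)(1+m)
      -\chi^2\Bigl((u-1)^2+\frac{u-1-m}{\kappa}\Bigr)
      -\frac t2\,u(u-1).
    \end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
The left side of~\eqref{eq:adm2} minus that of~\eqref{eq:adm1} is
$-2ct(1+\cos\theta)\leq0$, which proves the first claim.
Take averages with equal weights, so that
$\nm{\bar g}^2=\ip{\bar g}{v}=\chi^2$ and $\ip{\bar g}{v-w}=0$.
The vector $q_1-q_2=tv-(v-w)$ has squared norm $K>0$.
Split $\bar g=g'+g''$, with $g''$ parallel and $g'$ orthogonal to this
vector; then $\nm{g''}^2=t^2\chi^4/K$.
At $z\coloneqq\bar p$ and $\zeta\coloneqq\bar q+cg'/(\kappa u)$ we have,
for both $i$,
\[
  A_i(z)=A_0,\qquad
  C_i(\zeta)=c-\frac{\kappa K}{4}-\frac{c^2\nm{g'}^2}{\kappa u^2},
  \qquad
  z-\zeta=\frac c\kappa\Bigl(\frac{u-1}{u}g'+g''\Bigr).
\]
Inserting these values in $J$ gives~\eqref{eq:above}.

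In item~\ref{item:tight} we have $4(T-1)(1-\chi^2)=t(2c+T)$, and hence
\[
  A_0=\frac c\kappa(1+m),\qquad K=\frac{ct(2-t)}{T-1},\qquad
  c-\frac{\kappa K}{4}=c\Bigl(\chi^2+\frac t2\Bigr),\qquad
  \frac{t^2\chi^2}{K}=\frac mc .
\]
With these values~\eqref{eq:above} becomes~\eqref{eq:G}.
\end{proof}

\section{The factor as a function of the angle}\label{sec:angle}

For $\theta\in[0,\pi]$ and $1<u<\kappa$ let
\begin{align}\label{eq:H}
  H_\theta(u)\coloneqq(u-1)^2\cos^2\frac\theta2
  +\kappa\Bigl(\frac{u(u-1)}{\kappa-u}\Bigr)^2 .
\end{align}
This function increases strictly in $u$, tends to $0$ as $u\to1$, and
satisfies $H_\theta(r)\geq\kappa$.
So $H_\theta(u)=1$ has a unique root $u_\theta$, which lies in $(1,r)$
and increases strictly with $\theta$.
We define
\[
  \Gamma(\kappa,\theta)\coloneqq1-u_\theta^2/\kappa .
\]
Substitution shows that $u_0=2\kappa/(\kappa+1)$, so
$\Gamma(\kappa,0)=\rho^2$.
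For $\theta=\pi$ the equation is $a=rb$, that is,
\begin{align}\label{eq:upi}
  u_\pi^2=r+\Bigl(1-\frac1r\Bigr)u_\pi,
  \qquad
  u_\pi=\frac12\Bigl(1-\frac1r\Bigr)
  +\sqrt{\frac14\Bigl(1-\frac1r\Bigr)^2+r}.
\end{align}
Thus $\Gamma(\kappa,\pi)=\Bp(\kappa)$.
Since $0<u_\pi<r$, the first equation gives $r<u_\pi^2<2r-1$, or
\begin{align}\label{eq:Bpar_bounds}
  \Bigl(1-\frac{1}{\sqrt\kappa}\Bigr)^2<\Bp(\kappa)
  <1-\frac{1}{\sqrt\kappa}.
\end{align}

\begin{theorem}[Angle bound]\label{thm:angle}
Let $\kappa>1$.
\begin{enumerate}
  \item\label{item:ang_upper}
    An ME step with angle $\theta$ has factor at most
    \begin{align}\label{eq:simple}
      \Gamma(\kappa,\theta)\leq
      1-\frac{1}{\sqrt\kappa+\kappa\cos^2(\theta/2)}.
    \end{align}
  \item\label{item:ang_pi}
    Some $f\in\mathcal{F}_{1,\kappa}(\R^2)$ has a step with
    $\theta=\pi$ and factor $\Bp(\kappa)$.
  \item\label{item:ang_sharp}
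    For every $\theta_0\in(\pi/2,\pi]$ there are constants $K_0$ and
    $\kappa_0$ with the following property.
    For all $\kappa\geq\kappa_0$ and $\theta\in[\theta_0,\pi]$, some
    step in dimension at most three has angle $\theta$ and factor at
    least
    \[
      1-\bigl(1+K_0\kappa^{-1/2}\bigr)
      \bigl(1-\Gamma(\kappa,\theta)\bigr).
    \]
\end{enumerate}
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:below} choose $\lambda=\nm{v}/(\nm{v}+\nm{w})$, and
put $\eta\coloneqq1-2\lambda$.
Then $(1-\lambda)\nm{v}^2+\lambda\nm{w}^2=\nm{v}\nm{w}$ and
$\nm{\bar g}^2=(1-\eta^2)\chi^2\nm{v}\nm{w}$.
Hence
\begin{align}\label{eq:master}
  \frac{\kappa S\,\Psi(u)}{ca^2\nm{v}\nm{w}}
  \geq1-\frac{\kappa b^2}{a^2}-(1-\eta^2)\chi^2(u-1)^2
  +\frac{\nm{STv-R(v-w)}^2}{ca^2(\nm{v}+\nm{w})^2}
  \geq1-H_\theta(u).
\end{align}
So $\Psi(u_\theta)\geq0$, and
Theorem~\ref{thm:reduction}(\ref{item:upper}) bounds the factor by
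$\Gamma(\kappa,\theta)$.
To obtain~\eqref{eq:simple}, let $\sigma\coloneqq u_\theta^2/\kappa$.
Since $(u-1)/(\kappa-u)\leq u/\kappa$ for $u\leq r$, the equation
$H_\theta(u_\theta)=1$ gives $1\leq\kappa\chi^2\sigma+(r\sigma)^2$.
Either $r\sigma\geq1$ or $(r\sigma)^2\leq r\sigma$, and in both cases
$(\kappa\chi^2+r)\sigma\geq1$.
This proves item~\ref{item:ang_upper}.

The triple $(2,1,0)$ satisfies~\eqref{eq:adm}.
If $z=\zeta$ is the midpoint of $x_1$ and $x_2$, then $A_i(z)=2-2/r$ and
$C_i(\zeta)=2r-2$.
Thus $J(z,\zeta)=2(r-1)(a/r-b)$, which vanishes at $u=u_\pi$.
Item~\ref{item:ang_pi} follows from
Theorem~\ref{thm:reduction}(\ref{item:lower}) and
item~\ref{item:ang_upper}.

In the proof of item~\ref{item:ang_sharp}, $\kappa$ is large and the
implied constants depend on $\theta_0$ only.
Let $u\in[u_\theta,2u_\theta]$.
From $u_\theta^2<2r$ and $\chi(u_\theta-1)\leq1$ we get $b\leq u^2\leq8r$
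and $b\chi^2\leq16$; in particular $u\leq r$.
Take unit vectors $v,w$ with angle $\theta$, and let
\[
  T\coloneqq2b+T_0,\qquad T_0\coloneqq4/\lvert\cos\theta_0\rvert .
\]
Then $t=O(\kappa^{-1/2})$.
The left side of~\eqref{eq:adm1} is at most
$4-T(2\lvert\cos\theta_0\rvert-t)\leq0$, so the data are admissible.
In~\eqref{eq:above} we have $K\geq1$, $A_0\leq1+\kappa t^2/4$, and
$c-\kappa K/4=\kappa(\chi^2+t-t\chi^2-t^2/4)-1$.
The quantities $bt\chi^2$, $bt^2$, $b/\kappa$, and $t^2$ are all
$O(\kappa^{-1/2})$.
Therefore
\[
  \frac{\Psi(u)}{\kappa}\leq1-\chi^2(u-1)^2+\frac{\kappa t^2}{4}-bt
  +O(\kappa^{-1/2}).
\]
Here $\kappa t^2/4-bt=T_0^2/(4\kappa)-b^2/\kappa$, and
$b^2/\kappa=\kappa b^2/a^2+O(\kappa^{-3/4})$.
So $\Psi(u)/\kappa\leq1-H_\theta(u)+K_1\kappa^{-1/2}$ for a constant
$K_1>0$.
Since $H_\theta(u)/u^2$ is increasing,
$H_\theta(u)\geq u^2/u_\theta^2$.
The choice $u^2=(1+K_1\kappa^{-1/2})u_\theta^2$ thus gives
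$\Psi(u)\leq0$, and Theorem~\ref{thm:reduction}(\ref{item:lower})
completes the proof.
\end{proof}

\begin{remark}[Comparison with~\eqref{eq:BC}]\label{rem:compare}
Fix $\theta\in(\pi/2,\pi)$ and let $\kappa\to\infty$.
Then $u_\theta\to1+1/\cos(\theta/2)$, so the least relative decrease of
a step with angle $\theta$ is asymptotic to
$(1+1/\cos(\theta/2))^2/\kappa$.
The decrease guaranteed by~\eqref{eq:BC} is asymptotic to $4/\kappa$ at
every angle.
We do not claim that $\Gamma$ is sharp for small $\kappa$ and
$\theta<\pi$, where~\eqref{eq:BC} can be the smaller bound.
\end{remark}

\begin{corollary}[Dimension two]\label{cor:dim2}
For every $\kappa>1$, the largest factor of an ME step over
$\mathcal{F}_{1,\kappa}(\R^2)$ is $\Bp(\kappa)$.
\end{corollary}

\begin{proof}
If $v$ and $w$ are linearly independent, then $\Pi=\R^2$ and the factor
is zero.
Otherwise $\theta=\pi$ by Lemma~\ref{lem:adm}, and
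Theorem~\ref{thm:angle} applies.
\end{proof}

Let $\bar B(\kappa)$ be defined like $B(\kappa)$, but with $x^+$
replaced by any point $z$ whose gradient is orthogonal to $v$, $w$, and
$z-x$.
This is the relaxed value computed in~\cite[Section~4.3]{BC2026}.

\begin{corollary}[Characterization of $B$]\label{cor:B}
There is a least $u_*\in(1,r]$ such that $\Psi(u_*)\leq0$ for some
triple satisfying~\eqref{eq:adm}, and
\[
  \Bp(\kappa)\leq B(\kappa)=\bar B(\kappa)=1-\frac{u_*^2}{\kappa}
  <\Gamma(\kappa,\pi/2)<\rho^2 .
\]
The value $B(\kappa)$ is attained in dimension at most three.
\end{corollary}

\begin{proof}
The set of $u$ for which some admissible triple has $\Psi(u)\leq0$
contains $u_\pi$.
It lies in $(u_{\pi/2},r]$, by~\eqref{eq:master} and $\theta>\pi/2$.
It is closed, by Lemma~\ref{lem:adm} and the continuity of $\Psi$.
So it has a least element $u_*$, and $u_{\pi/2}<u_*\leq u_\pi$.
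Theorem~\ref{thm:reduction}(\ref{item:upper}) with $u\uparrow u_*$ gives
$B\leq\bar B\leq1-u_*^2/\kappa$.
Theorem~\ref{thm:reduction}(\ref{item:lower}) at $u_*$ gives a step
with at least this factor.
\end{proof}

\section{The worst-case factor}\label{sec:B}

\subsection{The closed form and the change of regime}

In this subsection $u=u_\pi$ and the data are in normal form.
A triple is called \emph{slow} for $\kappa$ if it is admissible and
$\Psi(u_\pi)<0$.
By Theorem~\ref{thm:reduction}, $B(\kappa)>\Bp(\kappa)$ if and only if
a slow triple exists.
Put
\[
  \beta\coloneqq\frac{r+1}{r-1},\qquad
  M\coloneqq\frac{2}{(r-1)(u_\pi-1)},\qquad
  N\coloneqq\frac{(u_\pi-1)^2}{\beta}.
\]
By~\eqref{eq:upi}, $u_\pi$ increases with $\kappa$.
So $\beta$ and $M$ decrease strictly and $N$ increases.

The following change of variables confines the dependence on $\kappa$
to $\beta$ and $M$.
Let
\[
  U_i\coloneqq\frac{r(x_i-z)+g_i}{2},\qquad
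  V_i\coloneqq\frac{r(x_i-z)-g_i}{2},\qquad
  W\coloneqq\frac{r(z-\zeta)}{2}.
\]
As $z$ and $\zeta$ range over $\R^2$, the vector $W$ is arbitrary and
the other four range over the solutions of
\begin{align}\label{eq:UV}
  U_1-V_1=v,\qquad U_2-V_2=w,\qquad (U_1+V_1)-(U_2+V_2)=sv .
\end{align}
We have
\[
  A_i=\frac{2(r-1)}{r}\bigl(\nm{U_i}^2+\beta\nm{V_i}^2\bigr),\qquad
  C_i=2(r-1)\bigl(\nm{U_i+W}^2-\beta\nm{V_i+W}^2\bigr).
\]
Since $a=rb$, it follows that $J=2(r-1)b\,\Phi$, with
\begin{align}\label{eq:Phi}
  \Phi\coloneqq\max_i\bigl(\nm{U_i}^2+\beta\nm{V_i}^2\bigr)
  +\max_i\bigl(\beta\nm{V_i+W}^2-\nm{U_i+W}^2\bigr)+M\nm{W}^2 .
\end{align}

\begin{lemma}[Slow triples]\label{lem:slow}
\begin{enumerate}
  \item\label{item:region}
    A slow triple satisfies $0<\omega^2<4N(N-\alpha)$.
  \item\label{item:mono}
    If an admissible triple other than $(2,1,0)$ has
    $\Psi(u_\pi)\leq0$ for $\kappa$, then it is slow for every
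    $\kappa'>\kappa$.
  \item\label{item:ten}
    There is no slow triple for $\kappa\leq10$.
  \item\label{item:twelve}
    There is a slow triple for $\kappa=12$.
\end{enumerate}
\end{lemma}

\begin{proof}
In~\eqref{eq:below} we now have $a^2=\kappa b^2$ and $R^2/c=\beta a^2$.
Keep only the second coordinate in the last norm, divide by
$\beta a^2\lambda^2$, and put $\gamma\coloneqq(1-\lambda)/\lambda$.
For a slow triple this gives
\[
  \gamma\omega^2<N\bigl((\gamma-\alpha)^2+\omega^2\bigr)
  \qquad\text{for all }\gamma>0 .
\]
The choice $\gamma=\alpha+\omega^2/(2N)$ yields
$\alpha\omega^2+\omega^4/(4N)<N\omega^2$, which is
item~\ref{item:region}.

For item~\ref{item:mono}, choose vectors satisfying~\eqref{eq:UV} with
$\Phi\leq0$.
Suppose that $W=0$.
Then $\Phi\geq2\beta\nm{V_i}^2$ for both $i$, so $V_1=V_2=0$, and
$\Phi\leq0$ forces $\nm{v}=\nm{w}$.
By~\eqref{eq:UV}, $w=(1-s)v$, so the triple is $(2,1,0)$.
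This case is excluded, and hence $W\neq0$.
When $\kappa$ increases, the triple remains admissible by
Lemma~\ref{lem:adm}, the equations~\eqref{eq:UV} do not change, and the
value of $\Phi$ at the chosen vectors decreases strictly.
This proves item~\ref{item:mono}.

For item~\ref{item:ten}, let $\kappa\leq10$.
Then $r<3.163$, and $u_\pi<2.155$ by~\eqref{eq:upi}.
Hence $\beta>1.92$, $M>0.8$, and $N<0.7$.
By Lemma~\ref{lem:adm} and item~\ref{item:region}, a slow triple would
satisfy
\begin{align}\label{eq:box}
  0.316<\alpha<0.7,\qquad\omega^2<2.8\cdot0.384<1.1 .
\end{align}
We show that~\eqref{eq:box} implies $\Phi>0$; all decimals below are
exact.
In~\eqref{eq:Phi}, lower $\beta$ to $1.9$ and $M$ to $0.8$.
Bound the first maximum from below by the average with weights
$(0.65,0.35)$, and the second by the average with equal weights.
Substituting $U_i=V_i+g_i$, we get
\begin{align*}
  \Phi\geq{}&2.335\nm{V_1}^2+1.465\nm{V_2}^2+1.7\nm{W}^2
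  +0.3\ip{V_1}{v}-0.3\ip{V_2}{w}\\
  &+\ip{0.9(V_1+V_2)-v-w}{W}+0.15\bigl(\nm{v}^2-\nm{w}^2\bigr).
\end{align*}
The right side is a sum $\Phi_1+\Phi_2$ over the two coordinates.
If $\xi_1,\xi_2,\xi$ are the first coordinates of $V_1,V_2,W$, then
\begin{align*}
  \Phi_1={}&2.335\xi_1^2+(0.3+0.9\xi)\xi_1
  +1.465\xi_2^2+(0.3\alpha+0.9\xi)\xi_2\\
  &+1.7\xi^2-(1-\alpha)\xi+0.15(1-\alpha^2).
\end{align*}
Minimize in $\xi_1$ and $\xi_2$, using $1/2.335<0.43$ and
$1/1.465<0.7$, and then in $\xi$:
\begin{align*}
  \Phi_1&\geq1.471175\,\xi^2-(1.05805-0.9055\alpha)\xi
  +0.140325-0.16575\alpha^2\\
  &\geq0.14-0.166\alpha^2-\frac{(1.06-0.9\alpha)^2}{5.88}.
\end{align*}
The last expression is concave in $\alpha$.
It exceeds $0.021$ at $\alpha=0.316$ and $0.027$ at $\alpha=0.7$, so
$\Phi_1>0.02$.
By~\eqref{eq:UV}, the second coordinates of $V_1,V_2,W$ can be written
as $\nu$, $\nu-\omega/2$, $\nu'$.
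Then
\[
  \Phi_2=3.8\nu^2+1.8\nu\nu'+1.7\nu'^2
  -(1.765\nu+1.45\nu')\omega+0.36625\,\omega^2 ,
\]
and minimization in $(\nu,\nu')$ gives
\[
  \Phi_2\geq\Bigl(0.36625-\frac{1.7\cdot1.765^2
  -1.8\cdot1.765\cdot1.45+3.8\cdot1.45^2}{22.6}\Bigr)\omega^2
  \geq-0.018\,\omega^2>-0.02 .
\]
Thus $\Phi>0$, and the triple is not slow.

For item~\ref{item:twelve}, apply
Lemma~\ref{lem:above}(\ref{item:tight}) with $\kappa=12$, $T=5$, and
$u=9/4$ in place of $u_\pi$.
Then $m=5/16$, $\chi^2=19/64$, and
\[
  G=\frac{273}{256}-\frac{19}{64}\cdot\frac{105}{64}-\frac{75}{128}
  =-\frac{27}{4096}.
\]
Moreover $H_\pi(9/4)=675/676<1$, so $9/4<u_\pi$.
Theorem~\ref{thm:reduction}(\ref{item:lower}) gives
$B(12)>1-(9/4)^2/12>\Bp(12)$, so a slow triple exists.
\end{proof}

A step with factor $B(\kappa)$ is called a \emph{worst step}.

\begin{theorem}[Closed form]\label{thm:closed}
There is $\kappa_c\in[10,12)$ such that
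\[
  B(\kappa)=\Bp(\kappa)\quad\text{for }1<\kappa\leq\kappa_c,
  \qquad
  B(\kappa)>\Bp(\kappa)\quad\text{for }\kappa>\kappa_c .
\]
The worst steps have the following properties.
\begin{enumerate}
  \item\label{item:sub}
    For $\kappa<\kappa_c$, every worst step has $w=-v$ and
    $t=2/\sqrt{\mu L}$.
  \item\label{item:super}
    For $\kappa>\kappa_c$, every worst step has linearly independent
    gradients.
    There is $\theta_1<\pi$ such that $\theta\leq\theta_1$ for all
    worst steps with $\kappa_c<\kappa\leq12$.
  \item\label{item:crit}
    For $\kappa=\kappa_c$, there are worst steps of both kinds.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal{K}$ be the set of $\kappa$ for which a slow triple exists.
A slow triple has $\omega>0$.
Decreasing $\omega$ slightly keeps $\Psi(u_\pi)<0$ and
makes~\eqref{eq:adm} strict, so $\mathcal{K}$ is open.
By items~\ref{item:mono}--\ref{item:twelve} of Lemma~\ref{lem:slow},
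$\mathcal{K}=(\kappa_c,\infty)$ with $10\leq\kappa_c<12$.
Since $B\geq\Bp$, this proves the first assertion.

Let $\kappa<\kappa_c$.
The triple of a worst step has $\Psi(u_\pi)\leq0$, by
Theorem~\ref{thm:reduction}(\ref{item:upper}).
It is not slow for $\kappa_c$, so it equals $(2,1,0)$ by
Lemma~\ref{lem:slow}(\ref{item:mono}).
Undoing the normalization $\mu=1$ gives item~\ref{item:sub}.

For $\kappa>\kappa_c$ the triple of a worst step is slow, so
$\omega>0$.
Let $Z$ be the closure of the set of all $(\kappa,s,\alpha,\omega)$
such that $\kappa_c<\kappa\leq12$ and the triple is slow for $\kappa$.
By Lemma~\ref{lem:adm}, $Z$ is compact.
For $\kappa\leq12$ we have $u_\pi<2.3$ and $\beta>1.8$, so $N<1$.
At every point of $Z$ the triple is therefore admissible, with
$\Psi(u_\pi)\leq0$ and $\alpha\leq N<1$.
It differs from $(2,1,0)$, so it is slow for larger condition numbers,
and thus $\omega>0$.
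Hence $\tan(\pi-\theta)=\omega/\alpha$ has a positive minimum on $Z$,
which proves item~\ref{item:super}.
The compact set $Z$ contains a point with $\kappa=\kappa_c$, and
Theorem~\ref{thm:reduction}(\ref{item:lower}) turns it into a worst step
with independent gradients.
With Theorem~\ref{thm:angle}(\ref{item:ang_pi}), this gives
item~\ref{item:crit}.
\end{proof}

The change of regime is thus a jump.
The parallel worst step exists for every $\kappa$ as a configuration
with factor $\Bp(\kappa)$, and at $\kappa_c$ it is overtaken by a
configuration at a positive distance from it.

\subsection{Comparison with steepest descent}

\begin{theorem}[Between one and two line searches]\label{thm:between}
For every $\kappa>1$, $\rho^4<B(\kappa)<\rho^2$.
\end{theorem}

\begin{proof}
The upper bound is part of Corollary~\ref{cor:B}.

Let $\kappa\leq10$.
By~\eqref{eq:Bpar_bounds} it suffices to show that $1-1/r>\rho^2$, which
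is equivalent to $r^2(r-3)<r+1$.
The left side is at most $10(\sqrt{10}-3)<2$, so this holds.

Let $\kappa>10$.
Apply Lemma~\ref{lem:above}(\ref{item:tight}) with $T=5$ and
$u=11/4-t$, where $t=5/\kappa<1/2$.
Then $1<u<r$, $m=3t/4<u-1$, and $\chi^2=3(2-t)/16$.
Dropping the term $(u-1-m)/\kappa$ in~\eqref{eq:G} and expanding, we get
\[
  G\leq-\frac{19}{128}-\frac{409}{1280}t+\frac{161}{160}t^2
  -\frac{13}{80}t^3\leq-0.14-0.31t+1.01t^2 .
\]
The last expression is convex and negative at $t=0$ and at $t=1/2$.
So $\Psi(u)<0$ and $B(\kappa)>1-u^2/\kappa$.
Finally,
\[
  \kappa(1-\rho^4)=\frac{8(1+\kappa^{-2})}{(1+\kappa^{-1})^4}
  \geq8\Bigl(1-\frac2\kappa\Bigr)^2
  >\Bigl(\frac{11}{4}-\frac5\kappa\Bigr)^2=u^2
\]
for $\kappa>10$, which gives $1-u^2/\kappa>\rho^4$.
\end{proof}

By~\eqref{eq:Bpar_bounds}, $B(\kappa)/\rho^2\to1$ as $\kappa\to1$.
In this limit the companion gradient brings no worst-case gain to
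leading order.

\subsection{Large condition numbers}

\begin{theorem}[Expansion at infinity]\label{thm:asymptotic}
As $\kappa\to\infty$,
\[
  B(\kappa)=1-\frac{3+2\sqrt2}{\kappa}
  -\frac{3(2+\sqrt2)}{(2\kappa)^{4/3}}+O(\kappa^{-5/3}).
\]
\end{theorem}

\begin{proof}
Let $\delta\coloneqq(2\kappa)^{-1/3}$ and $X\coloneqq(u_*-1)^2/2$, with
$u_*$ from Corollary~\ref{cor:B}.
We show that
\begin{align}\label{eq:X}
  X=1+\tfrac32\delta+O(\delta^2).
\end{align}
This gives $u_*^2=3+2\sqrt2+\tfrac32(2+\sqrt2)\delta+O(\delta^2)$, which
is the assertion.

Apply Lemma~\ref{lem:above}(\ref{item:tight}) with $T=1/\delta$.
Then $t=2\delta^2$, $m=\delta/2-\delta^2$, and
$2\chi^2=1-\delta-2\delta^2$.
Uniformly for $u\in[2,3]$,
\[
  G=1+\frac\delta2-(1-\delta)\frac{(u-1)^2}{2}+O(\delta^2).
\]
For large $\kappa$ this is negative when
$(u-1)^2/2=1+\tfrac32\delta+K_2\delta^2$ with a sufficiently large
constant $K_2$.
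Hence $X\leq1+\tfrac32\delta+O(\delta^2)$.

Conversely, take admissible data with $\Psi(u_*)\leq0$ and use the first
inequality in~\eqref{eq:master} at $u=u_*\leq3$.
We have $\kappa b^2/a^2=O(\delta^3)$, $S\geq a$, and $R\leq K_3a$ for an
absolute constant $K_3$.
Also $\nm{v}/(\nm{v}+\nm{w})=(1-\eta)/2$, and
$2\chi^2=1+\cos\theta\leq1-1/T$ by Lemma~\ref{lem:adm}.
The triangle inequality in the last term of~\eqref{eq:master} gives
\begin{align}\label{eq:tradeoff}
  1+\frac1\kappa\max\Bigl\{\frac{(1-\eta)T}{2}-K_3,\,0\Bigr\}^2
  \leq(1-\eta^2)\Bigl(1-\frac1T\Bigr)X+O(\delta^3).
\end{align}
The left side is at least $1$ and $X\leq1+O(\delta)$, so
$\eta^2=O(\delta)$ and $1/T=O(\delta)$.
The right side is at most $1+O(\delta)$, so $T=O(1/\delta)$.
The left side therefore equals
$1+\tfrac12\delta^3T^2(1-\eta)^2+O(\delta^2)$, and~\eqref{eq:tradeoff}
yields
\[
  X\geq1+\Bigl(\frac1T+\frac{\delta^3T^2}{2}\Bigr)
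  +\bigl(\eta^2-\delta^3T^2\eta\bigr)-O(\delta^2).
\]
The first bracket is at least $\tfrac32\delta$, by the inequality of
arithmetic and geometric means.
The second is at least $-\delta^6T^4/4=-O(\delta^2)$.
This proves~\eqref{eq:X}.
\end{proof}

The exponent $4/3$ comes from the first bracket.
A short chord between $x$ and $y$ forces an angle well above $\pi/2$,
at a cost $1/T$, while a long chord produces extra decrease through
strong convexity, at a cost $T^2/(4\kappa)$.

\begin{corollary}[No formula in square roots]\label{cor:noroots}
On no half-line $(\kappa_1,\infty)$ is $B$ given by a finite expression
built from $\kappa$ and real constants by arithmetic operations and
real square roots.
\end{corollary}

\begin{proof}
Consider the functions that agree, for large $\kappa$, with a convergent
series $\sum_{i\geq i_0}\gamma_i\kappa^{-i/2^j}$ for some integers $i_0$
and $j\geq0$.
This class contains $\kappa$ and the constants.
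It is closed under the arithmetic operations and, by the binomial
series, under square roots of its eventually nonnegative members.
Each member is eventually zero or is asymptotic to a nonzero multiple of
a power of $\kappa$ with a dyadic rational exponent.
By Theorem~\ref{thm:asymptotic}, $B(\kappa)-1+(3+2\sqrt2)/\kappa$ is
asymptotic to a nonzero multiple of $\kappa^{-4/3}$, so $B$ is not in
the class.
\end{proof}

\section{Comparison with the numerical values}\label{sec:numerical}

Table~\ref{tab:values} sets our formulas beside the semidefinite
programming values of~\cite[Table~1]{BC2026}, on which no proof above
depends.
The closed form reproduces all four reported digits for
$\kappa=2,5,10$, and it falls below the reported values for
$\kappa\geq20$, as Theorem~\ref{thm:closed} requires.
In the range $20\leq\kappa\leq1000$ the computed quotient
$(1-B(\kappa))/(1-\rho^2)$ stays between $1.5$ and
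$1.6$~\cite{BC2026}.
By Theorem~\ref{thm:asymptotic} it eventually leaves this interval,
since its limit is $(3+2\sqrt2)/4\approx1.457$.

\begin{table}[H]
\centering
{\small
\begin{tabular}{rccc}
\toprule
$\kappa$ & value in~\cite{BC2026} & $\Bp(\kappa)$
  & expansion~\eqref{eq:expansion}\\
\midrule
$2$    & $0.0960$ & $0.0960$ & \\
$5$    & $0.3541$ & $0.3541$ & \\
$10$   & $0.5366$ & $0.5366$ & \\
$20$   & $0.7230$ & $0.6779$ & \\
$100$  & $0.9375$ & $0.8672$ & $0.9330$\\
$500$  & $0.9875$ & $0.9453$ & $0.9873$\\
$1000$ & $0.9938$ & $0.9624$ & $0.9938$\\
\bottomrule
\end{tabular}
}
\caption{Reported values of $\bar B(\kappa)=B(\kappa)$, the closed
  form~\eqref{eq:Bpar}, and, for large $\kappa$, the
  expansion~\eqref{eq:expansion} without its remainder.}
\label{tab:values}
\end{table}

\section{Concluding remarks}\label{sec:conclusion}

Up to the critical value $\kappa_c$, the worst step of the plane-search
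method is a line search between two opposite gradients, and its factor
is~\eqref{eq:Bpar}.
Such a step always removes more than the fraction $1/\sqrt\kappa$ of the
gap.
For ill-conditioned functions the worst steps are different: their
gradients are nearly orthogonal, and they remove only about
$(3+2\sqrt2)/\kappa$ of the gap.

We have located $\kappa_c$ only in $[10,12)$.
For $\kappa>\kappa_c$, Corollary~\ref{cor:noroots} excludes square
roots but leaves room for a formula with cube roots or for a manageable
polynomial equation.
The exact worst case at a prescribed angle $\theta<\pi$ and a fixed
$\kappa$ is also undetermined.
Finally, our upper bounds hold at every iteration, but the examples
concern one step, and we do not claim that the factor $B(\kappa)$ can be
repeated along a trajectory.

\end{document}
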